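\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{thm}{Theorem}

\newcommand{\den}[1]{\llbracket #1 \rrbracket}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\cterm}[3]{(#1|#2{:}\,#3)}
\newcommand{\eval}[2]{\mathit{eval}_{\tuple{#1,#2}}}
\newcommand{\df}[1]{\mathit{def}(#1)}
\newcommand{\HTC}{\ensuremath{\mathit{HT}_{\!C}}}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\un}{\mathbf{u}}

\begin{document}

\title{A Short Proof for Eliminating Conditional Expressions\\
from Value-Based Constraints in ASP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cabalar, Fandinno, Schaub and Wanko eliminate a conditional expression from a theory in the logic of Here-and-There with constraints by means of a fresh variable and five implications.
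We give a shorter proof that this preserves projected strong equivalence, for arbitrary theories and contexts.
Read at a single world, the five implications are just the definition of the value of the expression.
One identity between sets of here-worlds then yields a bijection between stable models.
Besides the usual monotonicity and locality of atoms, we assume that constraints are \emph{value-based}: equality compares defined values, and terms with the same value, defined or not, are interchangeable.
The original proof uses these two properties without stating them in full, and we show that the second cannot be dropped.
The proof also covers conditional linear constraints.
\end{abstract}

\section{Introduction}

Scheduling, configuration and similar problems mix logical choices with numerical requirements.
Hybrid Answer Set Programming (ASP) addresses them by passing the numerical part to a constraint solver.
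The logic of Here-and-There with constraints (\HTC;~\cite{htc}) gives this combination a semantics in which variables may have default values or no value at all.

Cabalar, Fandinno, Schaub and Wanko~\cite{source} brought aggregates into this logic through \emph{conditional expressions}.
For instance, the constraint
\begin{equation}\label{eq:example}
  \mathit{total} = \mathit{price} + \cterm{\mathit{fee}}{0}{\mathit{late}}
\end{equation}
adds a fee to a price if a payment is late, and adds nothing if it is not.
Their main result~\cite[Theorem~2]{source} states that such an expression can be traded for a fresh variable and five implications.
Once that variable is hidden, the stable models stay the same in every context that does not mention it.
A variant of this translation is part of the system \textit{flingo}~\cite{flingo}.

The original proof passes through five auxiliary statements.
Two case analyses over pairs of worlds describe the models of the implications, and two arguments by contradiction transfer minimality.
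We keep the same choice of value for the fresh variable but need neither device.
We read the implications one world at a time, so that they can be matched line by line with the semantics of the expression.
We then treat stability as the property that a certain set is a singleton, which handles both directions at once.

Sections~\ref{sec:logic} and~\ref{sec:elimination} state the theorem under four explicit conditions on constraints, all of which the original proof also uses.
Section~\ref{sec:linear} applies it to linear constraints.
Section~\ref{sec:conditions} shows that the conditions listed in~\cite{source} do not suffice on their own, and that our replacement condition is forced by the theorem.
Complete proofs are in Appendix~\ref{sec:proofs} and rely on no outside result.

\section{Here-and-There with Conditional Constraints}
\label{sec:logic}

Let $\X$ be a set of variables and $\D$ a non-empty domain.
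Put $\D_\un=\D\cup\{\un\}$, where $\un\notin\D$ means \emph{undefined}.
A \emph{valuation} is a function $v:\X\to\D_\un$, and $v\subseteq v'$ means that $v'$ agrees with $v$ wherever $v$ is defined.

\emph{Constraint atoms} are finite or infinite expressions of no fixed syntax.
We call \emph{terms} the condition-free subexpressions that can be compared by equality or used as alternatives in a conditional expression.
They include the variables and the elements of $\D_\un$.
A valuation extends to terms, giving each term $e$ a value $v(e)\in\D_\un$, with $v(d)=d$ for $d\in\D_\un$.
The notation $c[e]$ marks one or more occurrences of $e$ in an atom, possibly infinitely many, and $c[e']$ has $e'$ in their place.
As in~\cite{source}, the equalities and replacements formed below are taken to be atoms of the language.

Each condition-free atom $c$ denotes a set $\den{c}$ of valuations, subject to the following conditions.
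\begin{enumerate}
\item[(C1)] If $v\in\den{c}$ and $v\subseteq v'$, then $v'\in\den{c}$.
\item[(C2)] Whether $v\in\den{c}$ depends only on the values of the variables in $c$.
\item[(C3)] $v\in\den{e=e'}$ iff $v(e)=v(e')\neq\un$.
\item[(C4)] If $v(e)=v(e')$, then $v\in\den{c[e]}$ iff $v\in\den{c[e']}$.
\end{enumerate}
The first two are monotonicity and locality, and the last two make constraints \emph{value-based}.
We write $\df{e}$ for $e=e$.
For $d\in\D$, we have $v(e)=d$ iff $v\in\den{d=e}$.
Terms therefore inherit (C1) and (C2): a defined value is kept when the valuation grows, and $v(e)$ depends only on the variables in $e$.

Formulas are built from atoms and $\bot$ with $\wedge$, $\vee$ and $\to$.
We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$.
An \emph{interpretation} is a pair $\tuple{h,t}$ of valuations, its two \emph{worlds}, with $h\subseteq t$.
It satisfies a condition-free atom $c$ if $h\in\den{c}$.
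The clauses for $\bot$, $\wedge$ and $\vee$ are classical, and
\[
  \tuple{h,t}\models\varphi\to\psi
  \quad\text{iff}\quad
  \tuple{w,t}\models\varphi \text{ implies } \tuple{w,t}\models\psi
  \text{ for both } w\in\{h,t\}.
\]
We say that $\varphi$ \emph{holds at} world $w$ if $\tuple{w,t}\models\varphi$.
An implication is thus satisfied iff it is true as a material implication at both worlds.

A condition-free formula that holds at $h$ also holds at $t$.
This \emph{persistence} is (C1) for atoms, is built into the clause for implication, and passes through $\wedge$ and $\vee$.
For such formulas, it follows that $\tuple{h,t}\models\neg\varphi$ iff $\tuple{t,t}\not\models\varphi$.

A \emph{conditional expression} $\tau=\cterm{s}{s'}{\varphi}$ consists of two terms $s,s'$ and a condition-free formula $\varphi$.
By the last remark, its evaluation~\cite[Definition~2]{source} can be written as
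\begin{equation}\label{eq:eval}
  \eval{h}{t}(\tau)=
  \begin{cases}
    s   & \text{if } \tuple{h,t}\models\varphi,\\
    s'  & \text{if } \tuple{h,t}\models\neg\varphi,\\
    \un & \text{otherwise.}
  \end{cases}
\end{equation}
An arbitrary atom $c$ is satisfied by $\tuple{h,t}$ if $h\in\den{\eval{h}{t}(c)}$, where $\eval{h}{t}(c)$ results from applying~\eqref{eq:eval} to all conditional expressions in $c$.

For a \emph{theory} $\Gamma$, that is, a set of formulas, let
\[
  H(\Gamma,t)=\{\,h\subseteq t \mid \tuple{h,t}\models\Gamma\,\}.
\]
A valuation $t$ is a \emph{stable model} of $\Gamma$ if $\tuple{t,t}$ satisfies $\Gamma$ and no $\tuple{h,t}$ with $h\subset t$ does.
Writing $\SM(\Gamma)$ for the set of stable models, this says
\begin{equation}\label{eq:stable}
  t\in\SM(\Gamma) \quad\text{iff}\quad H(\Gamma,t)=\{t\}.
\end{equation}
For $X\subseteq\X$, \emph{projected strong equivalence} $\Gamma\equiv_s^X\Gamma'$ means that
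$\SM(\Gamma\cup\Delta)|_X=\SM(\Gamma'\cup\Delta)|_X$
for every theory $\Delta$ over $X$.
Here $|_X$ restricts each valuation to $X$.

\section{Eliminating Conditional Expressions}
\label{sec:elimination}

Fix $\tau=\cterm{s}{s'}{\varphi}$ and a variable $x$ not occurring in it, and let $X=\X\setminus\{x\}$.
The translation of~\cite{source} replaces $\tau$ by $x$ throughout a theory $\Gamma$, giving $\Gamma[\tau/x]$, and adds the conjunction $\delta(\tau)$ of five implications.
We arrange them in three lines, one for each line of~\eqref{eq:eval}:
\begin{equation}\label{eq:delta}
\begin{gathered}
  \varphi\wedge\df{s}\to x=s, \qquad \varphi\wedge\df{x}\to x=s,\\
  \neg\varphi\wedge\df{s'}\to x=s', \qquad \neg\varphi\wedge\df{x}\to x=s',\\
  \df{x}\to\varphi\vee\neg\varphi.
\end{gathered}
\end{equation}

From now on, $h$, $t$ and $w$ denote valuations that leave $x$ undefined, and we identify them with valuations over $X$.
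For $d\in\D_\un$, let $w_d$ be $w$ with the value of $x$ set to $d$.
Every interpretation has the form $\tuple{h_a,t_b}$.
By (C2), applied first to conditions and then to evaluated atoms, $\tuple{h_a,t_b}$ and $\tuple{h,t}$ satisfy the same formulas over $X$.
In particular, stable models of a theory over $X$ leave $x$ undefined, because $\tuple{t,t_b}$ is a model whenever $\tuple{t_b,t_b}$ is.

With $t$ fixed, the \emph{value of $\tau$} at $w\subseteq t$ is
\[
  f(w)=w(\eval{w}{t}(\tau)).
\]
As an example, take the conditional expression in~\eqref{eq:example}, and let $t$ make $\mathit{late}$ true and assign $5$ to $\mathit{fee}$.
Then $f(w)=5$ if $w$ keeps both of these values, and $f(w)=\un$ otherwise.

The formula $\delta(\tau)$ says exactly that $x$ has the value of $\tau$ at both worlds.

\begin{proposition}\label{prop:delta}
Under \textup{(C1)--(C3)}, an interpretation $\tuple{h_a,t_b}$ satisfies $\delta(\tau)$ iff $a=f(h)$ and $b=f(t)$.
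\end{proposition}

Given (C4), the here-worlds of the translated theory therefore form the graph of $f$ over those of the original one.
A graph has a single point exactly when its domain does.
This yields Theorem~2 of~\cite{source}, together with a one-to-one correspondence.

\begin{thm}\label{thm:main}
Assume \textup{(C1)--(C4)}.
Let $\Gamma$ be a theory, $\tau$ a conditional expression, $x$ a variable occurring in neither, and $X=\X\setminus\{x\}$.
Then
\[
  \Gamma\ \equiv_s^X\ \Gamma[\tau/x]\cup\{\delta(\tau)\}.
\]
Moreover, for every theory $\Delta$ over $X$, restriction to $X$ is a bijection from
$\SM(\Gamma[\tau/x]\cup\{\delta(\tau)\}\cup\Delta)$ onto $\SM(\Gamma\cup\Delta)$.
\end{thm}

Both $\Gamma$ and $\Delta$ may be infinite and may contain any conditional expressions, including $\tau$ itself.

\section{Conditional linear constraints}
\label{sec:linear}

Aggregates are expressed in~\cite{source} by linear constraints, with $\mathbb{Z}\subseteq\D$.
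Their terms are $\un$, the integers $k$, and the products $k\cdot y$ for $y\in\X$.
Such a product has value $k\cdot v(y)$ if $v(y)\in\mathbb{Z}$, and $\un$ otherwise.
A \emph{linear constraint} $\alpha\leq\beta$ compares two possibly infinite sums of these terms and of conditional expressions built from them.
A condition-free one holds if all summands and both sums have integer values and the inequality is true.
Equality abbreviates two inequalities.
Since truth depends only on the values of the summands and requires them to be defined, (C1)--(C4) hold.

One detail needs attention.
The fresh variable enters a linear constraint as $1\cdot x$, which is undefined when $x$ holds a non-integer such as a truth value.
The formula $\delta(\tau)$ does not always exclude such values, but minimality does.

\begin{corollary}\label{cor:linear}
Let $\tau$ have linear terms as alternatives and occur in $\Gamma$ only as a summand of linear constraints, and let all other atoms satisfy \textup{(C1)} and \textup{(C2)}.
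Then the conclusions of Theorem~\ref{thm:main} hold when the fresh variable $x$ is written as $1\cdot x$ in $\Gamma[\tau/x]$ and $\delta(\tau)$.
\end{corollary}

\section{Conditions on denotations}
\label{sec:conditions}

Five conditions on denotations are listed in~\cite{source}.
Its Conditions~1 and~3 are (C1) and (C2), and its Condition~5 is (C4) for valuations satisfying $e=e'$.
Conditions~2 and~4 say that a true atom stays true when a variable is replaced by its value, or when $\un$ is replaced by an alternative of a conditional expression.
We do not need them separately.

The rest of what we assume is implicit there.
Values of terms and (C3) are used in the proof of its Proposition~5.
Its Corollary~1 exchanges $\tau$ and $x$ even when both are undefined, which is the remaining case of (C4).
The same authors later postulated corresponding properties~\cite[Conditions~7--13 and Proposition~6]{uniform}.

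The five listed conditions alone do not imply the theorem, even together with (C3).
To see this, take as terms the variables, the elements of $\D_\un$, and a symbol $\omega$ whose value is always $\un$.
Take as atoms the equalities, interpreted by (C3), and the expressions $P(e)$, where $P(\omega)$ is always true and $P(e)$ is always false for every other term.
All five conditions hold for equalities.
They hold for $P$ because the only true atom $P(\omega)$ contains neither a variable nor $\un$, and no equality involving $\omega$ is true.
Yet $\{P(\cterm{\omega}{\omega}{\top})\}$ has the empty valuation as a stable model, while its translation contains $P(x)$ and has no model.

More generally, (C4) can be recovered from the conclusion of the theorem.

\begin{proposition}\label{prop:necessary}
Assume \textup{(C1)--(C3)}, and that $y=d$ is an atom for all $y\in\X$ and $d\in\D$.
Let $c[e]$ and $c[e']$ be condition-free atoms over $X$.
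Suppose that $\{c[\tau]\}\equiv_s^X\{c[x],\delta(\tau)\}$ for both $\tau=\cterm{e}{e}{\top}$ and $\tau=\cterm{e'}{e'}{\top}$.
Then $c[e]$ and $c[e']$ satisfy \textup{(C4)}.
\end{proposition}

\section{Discussion}

The translation, the theorem and the choice of $f$ as the value of the fresh variable are due to Cabalar et al.~\cite{source}, whose proof is the only earlier one we know.
Our contribution is a simpler verification.
Their Lemma~5 and Proposition~5 prove the two directions of our Proposition~\ref{prop:delta} separately.
Each distinguishes three states of $\varphi$ across the two worlds, and the latter splits further according to the worlds in which an alternative is defined.
At a single world, each pair of implications in~\eqref{eq:delta} collapses to one guarded equation in $\D_\un$, and these distinctions disappear.
Their Proposition~6 transfers minimality to and from the intermediate theory $\Gamma\cup\{\delta(\tau)\}$ by two arguments by contradiction.
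Identity~\eqref{eq:graph} below takes the place of both.

Naming a subexpression by a fresh symbol is the classical method of extension by definition, familiar from Tseitin's transformation~\cite{tseitin}.
For stable models, it appears in Ferraris' lemma on explicit definitions~\cite{ferraris} and in its infinitary generalization by Harrison and Lifschitz~\cite{harrison}.
A propositional counterpart of Theorem~\ref{thm:main}, including the bijection, is stated in~\cite[Propositions~1 and~2]{easy}.
Working with the set of here-worlds below a fixed $t$, and expressing stability as in~\eqref{eq:stable}, follows the treatment of projected strong equivalence by Aguado et al.~\cite{forks}.

The proof also shows why the third case of~\eqref{eq:eval} matters.
It makes a defined value of $\tau$ persist from $h$ to $t$, as the value of a variable must.
Under the alternative \emph{definedness} semantics of~\cite{uniform}, the expression $\cterm{1}{2}{y=1}$ can have value $2$ at $h$ and $1$ at $t$, which no variable can match.
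We make no claim about that semantics.

\appendix
\section{Proofs of results}
\label{sec:proofs}

The first two proofs make up the whole argument for the main theorem.

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
The formula $\delta(\tau)$ is satisfied iff its implications are materially true at both worlds.
Let $w_d$ be either world.
For $e\in\{s,s'\}$, by (C3), the statements ``$\df{e}$ implies $x=e$'' and ``$\df{x}$ implies $x=e$'' together say that $d$ and $w(e)$ coincide as soon as one of them is defined.
That is, they say $d=w(e)$ in $\D_\un$.
The three lines of~\eqref{eq:delta} therefore read
\[
  d=w(s) \text{ if $\varphi$ holds},\qquad
  d=w(s') \text{ if $\neg\varphi$ holds},\qquad
  d=\un \text{ if neither holds}.
\]
By~\eqref{eq:eval}, this is the equation $d=f(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Theta=\Gamma\cup\Delta$ and $\Theta'=\Gamma[\tau/x]\cup\{\delta(\tau)\}\cup\Delta$, and fix $t$.
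By Proposition~\ref{prop:delta}, $H(\Theta',t_b)$ is empty unless $b=f(t)$, and then all its members have the form $h_{f(h)}$ with $h\subseteq t$.

For every $h\subseteq t$, the pair $\tuple{h_{f(h)},t_{f(t)}}$ is an interpretation.
Indeed, if $f(h)\neq\un$, then $\varphi$ or $\neg\varphi$ holds at $h$ and the selected term is defined there.
Both the formula and the value persist, so $f(t)=f(h)$.

This interpretation satisfies $\delta(\tau)$ by Proposition~\ref{prop:delta}.
At either world, the evaluations of an atom $c$ and of $c[\tau/x]$ differ only in having $\mathit{eval}(\tau)$ or $x$ in certain places, and these two terms have the same value.
By (C4), replacing $\tau$ by $x$ changes the truth of no atom at either world, and hence of no formula.
So the interpretation satisfies $\Theta'$ iff it satisfies $\Theta$.
Since $x$ does not occur in $\Theta$, we obtain
\begin{equation}\label{eq:graph}
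  H(\Theta',t_{f(t)})=\{\,h_{f(h)} \mid h\in H(\Theta,t)\,\}.
\end{equation}
The right-hand side is $\{t_{f(t)}\}$ iff $H(\Theta,t)=\{t\}$.
By~\eqref{eq:stable}, the stable models of $\Theta'$ are thus exactly the valuations $t_{f(t)}$ with $t\in\SM(\Theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The term $1\cdot x$ has value $d$ in $w_d$ whenever $d\in\mathbb{Z}\cup\{\un\}$.
This set contains all values of $f$.
If it contains $b$ and $h_a\subseteq t_b$, then it also contains $a$.
The two proofs above use (C3) and (C4) only in $\delta(\tau)$ and in the atoms where $\tau$ is replaced, so they apply unchanged to all $t_b$ with $b\in\mathbb{Z}\cup\{\un\}$.

For any other $b$, the term $1\cdot x$ is undefined in both $t$ and $t_b$.
The variable $x$ occurs in $\Theta'$ only through this term, so $\tuple{t,t_b}$ and $\tuple{t_b,t_b}$ agree on all atoms of $\Theta'$, and hence on $\Theta'$.
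As $t\subset t_b$, the valuation $t_b$ is not stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
By locality, it suffices to consider a valuation $t$ that leaves $x$ undefined.
Let $\tau=\cterm{e}{e}{\top}$ and $\Delta=\{\,y=t(y)\mid t(y)\neq\un\,\}$.
Then $H(\Delta,t)=\{t\}$, so $t$ is a stable model of $\{c[\tau]\}\cup\Delta$ iff $t\in\den{c[e]}$.

By Proposition~\ref{prop:delta}, an interpretation $\tuple{h_a,t_b}$ satisfies $\{\delta(\tau)\}\cup\Delta$ iff $h=t$ and $a=b=t(e)$.
Hence $t$ is the restriction of a stable model of $\{c[x],\delta(\tau)\}\cup\Delta$ iff $t_{t(e)}\in\den{c[x]}$.
The assumed equivalence now gives
\[
  t\in\den{c[e]} \quad\text{iff}\quad t_{t(e)}\in\den{c[x]}.
\]
The same holds for $e'$, and the two right-hand sides coincide when $t(e)=t(e')$.
\end{proof}

\end{document}
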